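# Moving Forward Together: Near-Optimal Round Complexity of Forward-Only Federated Learning for High-Dimensional Nonconvex Losses on Homogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-mode automatic differentiation lets a federated client train without storing activations, but each pass yields only one directional derivative. We study how many communication rounds such training needs. The loss is 1-Lipschitz, need not be convex or smooth, and all clients draw fresh samples from one distribution.

Suppose $M$ clients each make $K$ passes per round on $d$ weights, and seek a $(\delta,\varepsilon)$-stationary point from an initial gap $\Delta\ge\delta$. Write $T=\Delta/(\delta\varepsilon)$ and $X=d/(K\varepsilon^2)$. Our algorithm, Convoy, uses
$$\widetilde O\Big(1+T\big(X/M+\min\{X,X^{1/4}\}\big)\Big)$$
rounds. We prove that this is optimal up to logarithms among all protocols when $K\ge d\varepsilon^2$, $\varepsilon\lesssim\delta/\Delta$, and $d$ exceeds a polynomial in $1/\varepsilon$ times a logarithm.

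At $K=d$ and with enough clients, the optimum is $\widetilde\Theta(\Delta\delta^{-1}\varepsilon^{-3/2})$ rounds. Minibatch and single-client training both give $O(\Delta\delta^{-1}\varepsilon^{-3})$. In the same regime, splitting large fixed groups of layers among the clients forces $\Omega(\Delta\delta^{-1}\varepsilon^{-2})$ rounds.

## 1 Introduction

The devices that take part in federated learning (FL) are short of both memory and communication. Forward gradients [2] address memory: a client evaluates a Jacobian-vector product (`jvp`) along a random direction and keeps no intermediate activations. Panchal et al. [1] used them in Spry to finetune language models with billions of weights.

Their results raise a question about communication. Spry is 4.47% more accurate when clients communicate after every iteration than when they train locally for an epoch, and it depends on splitting the layers among the clients. Its convergence proof treats a smooth loss and one local update per round, so it does not say what local training can contribute. *How many rounds can local forward passes replace, and is splitting the right way to use them?*

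For losses that are neither convex nor smooth, three approaches are available. We state their costs using $T$ and $X$ from the abstract.

- One client can run the method of Kornowski and Shamir [5] alone, which takes $O(TX)$ rounds.
- The clients can minibatch that method, which takes $O(T(X/M+\varepsilon^{-2}))$ rounds.
- The server can smooth the loss by random perturbation and apply a method for smooth problems. The number of rounds then grows polynomially with $d$.

For smooth convex problems with gradient oracles, the better of single-client and minibatch training is optimal [6]. One might expect the same here.

We show that it is not. In Convoy, each client runs a Markov chain on its own replica of the weights, tethered to a center that the server moves with momentum. The chain never has to mix, which could take exponentially long on a nonconvex loss. It only has to preserve a Gibbs measure. Then kinks in the loss cannot increase the free energy of the replicas, and their average displacement gives the server a reliable force.

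Our contributions, all for homogeneous data and Lipschitz losses, are as follows.

1. Convoy replaces the term $\min\{X,\varepsilon^{-2}\}$ of the two baselines by $X^{1/4}$, up to logarithms. This is an improvement for $1\ll X\ll\varepsilon^{-8}$ (Theorem 4.1).
2. We prove a lower bound for all protocols, in high dimension and for $\varepsilon\lesssim\delta/\Delta$. It matches Convoy when $K\ge d\varepsilon^2$ (Theorem 4.2).
3. Under the same conditions, fixed layer splitting is polynomially suboptimal when $K$ and $M$ are large (Theorem 4.3).

## 2 Forward-mode Oracles and Federated Protocols

This section fixes the model. Appendix A discusses earlier work.

**Losses.** The objective is $F(w)=\mathbb E_{\xi\sim\mathcal D}f(w;\xi)$ on $\mathbb R^d$. Every $f(\cdot;\xi)$ is 1-Lipschitz, and $F(0)-\inf F\le\Delta$. We assume throughout that $\Delta\ge\delta$ and $\varepsilon\le1$.

**Passes.** In one *pass*, a client chooses weights $w$ and a tangent $v$. For a fresh sample $\xi$, it receives
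$$f(w;\xi)\qquad\text{and}\qquad \texttt{jvp}=\langle g(w;\xi),v\rangle .$$
The field $g(\cdot;\xi)$ equals $\nabla f(\cdot;\xi)$ almost everywhere. This allows for the conventions that automatic differentiation uses at kinks.

**Protocols.** In each round the server sends arbitrary messages to $M$ clients. Each client makes at most $K$ adaptively chosen passes and returns an arbitrary message. All parties may use randomness.

**Goal.** A point $w$ is *$(\delta,\varepsilon)$-stationary* [3] if the closed convex hull of $\{\nabla F(x):\|x-w\|<\delta\}$ contains a vector of norm at most $\varepsilon$. A protocol *succeeds* if, on every instance, it outputs such a point with probability at least $2/3$.

We write
$$T=\frac{\Delta}{\delta\varepsilon},\qquad X=\frac{d}{K\varepsilon^2},\qquad\Lambda=\log(16\,dMKT).$$
The letters $c,C$ denote absolute constants, tildes hide powers of $\Lambda$, and $[x]_a=\max\{-a,\min\{x,a\}\}$.

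## 3 Convoy: Tethered Replicas with Server Momentum

Rescale the weights and the loss together so that $\delta=4$. Convoy takes an integer $N\ge1$ with $N^4\le d/\varepsilon^2$ and uses $M=N^3$ clients. For a small constant $c_0$ and a large constant $C_0$, its parameters are
$$\mu=\frac{c_0}{\Lambda^2},\quad\lambda=\frac1{\varepsilon N^2},\quad s^2=\frac{\mu}{\Lambda d},\quad\beta=\frac{\lambda}{s^2},\quad h=\min\Big\{s^2,\frac1{C_0\beta^2\Lambda}\Big\},\quad\theta=\frac h{h+s^2}.$$
It runs $P$ phases of $J$ rounds each, where
$$J=2N\Big\lceil\min\Big\{N^2,\frac{\Delta}{\varepsilon\mu}\Big\}\Big\rceil,\qquad P=\Big\lceil\frac{N\Delta}{\varepsilon\mu J}\Big\rceil .$$

A phase starts from a point $w$, initially $0$, and has five steps.

1. The server sets the center $y=w$ and the momentum $p=0$. Client $m$ draws a replica $z_m\sim\mathcal N(w,s_0^2I)$, where $s_0=s\min\{1,s\sqrt d/\lambda\}$. All replicas start *live*.
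2. In each round, the server draws a duration $\tau\sim\mathrm{Exp}(1)$ and broadcasts $(y,p,\tau)$.
3. The clients evolve their live replicas for time $\tau$ (§3.2).
4. The server updates $y$ and $p$ (§3.1).
5. After $J$ rounds, a uniformly random replica, live or not, becomes the next starting point.

The output is the center at the start of a uniformly random round $n_0\in\{1,\dots,J-N+1\}$ of a uniformly random phase.

### 3.1 Moving the Center on the Server Side

Call $u_m=z_m-y$ the *offset* of replica $m$. The server forms three sums of offsets, each divided by $M$:

- $A^0$ sums the starting offsets of the replicas that entered the round live.
- $A$ sums the final offsets of the replicas that are still live.
- $D$ sums the offsets of the replicas that retired during the round.

Put $V=2A+D-A^0$. The server adds independent $\mathcal N(0,(100s^2/M)I)$ noise to $A$ and to $V$, obtaining $\hat A$ and $\hat V$. It then sets
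$$y\leftarrow y+\tau p+\hat A,\qquad p\leftarrow\frac{p+\hat V/100}{1+1/N}.\tag{1}$$
The correction $\hat A$ moves only the center, so it changes the live offsets.

### 3.2 Evolving a Replica on the Client Side

For $t\in[0,\tau]$ the center is $y(t)=y+tp$, and a live replica moves with it. At the times of a Poisson process of rate $1/\theta$, the replica jumps from $z$ to $z'$, where
$$x\sim\pi_z(x)\propto e^{-\beta F(x)-\|x-z\|^2/(2h)},\qquad z'\sim\mathcal N\big((1-\theta)x+\theta y(t),\,(1-\theta)hI\big).\tag{2}$$
At time $0$ and after each jump, the client tests whether its offset has norm greater than $1$. If so, the replica *retires*: its position and offset are frozen for the rest of the phase.

To draw $x$, the client uses the rejection sampler of Chen, Chewi, Daskalakis and Rakhlin [9]. It repeats the following trial until one is accepted.

- Draw $Z\sim\mathcal N(0,hI)$ and $k\sim\mathrm{Poisson}(2)$.
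- For each $j\le k$, draw a fresh $Z'\sim\mathcal N(0,hI)$ and a uniform $\phi\in[0,\pi/2]$. Make a pass at $z+Z\cos\phi+Z'\sin\phi$ with tangent $-Z\sin\phi+Z'\cos\phi$. Set $Y_j=\frac{\pi\beta}2\,\texttt{jvp}$.
- Accept $x=z+Z$ with probability $\prod_{j\le k}(1+[Y_j]_1)/2$.

## 4 Theoretical Analysis

All three theorems concern the model of Section 2. Their proofs are in Appendix C.

**Theorem 4.1 (Convergence of Convoy).** *For all $d,M,K\ge1$, Convoy can be run so that it succeeds in*
$$R\le C\Lambda^7\Big(1+T\big(X/M+\min\{X,X^{1/4}\}\big)\Big)\quad\text{rounds.}$$

**Theorem 4.2 (Lower Bound).** *Suppose $\varepsilon\le c\,\delta/\Delta$ and $d\ge\Lambda\varepsilon^{-30}$. Every successful protocol uses*
$$R\ge\frac c\Lambda\,T\Big(X/M+\min\{X,\;X^{1/4},\;1/\varepsilon\}\Big)\quad\text{rounds.}$$

**Discussion.** Under the hypotheses of Theorem 4.2, the bounds match up to logarithms whenever $X^{1/4}\le1/\varepsilon$, that is, whenever $K\ge d\varepsilon^2$. The following remarks refer to that range.

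**(a)** *Local passes.* Once $M\ge X^{3/4}\ge1$, more clients no longer help. More local passes still do, at the rate $K^{-1/4}$. The gain begins well before a client can afford the $d$ passes of one full gradient.

**(b)** *Total work.* The term $TX/M$ says that $MKR=\widetilde\Omega(d\Delta/(\delta\varepsilon^3))$. The dependence on $d$, $\delta$ and $\varepsilon$ is therefore optimal jointly.

**(c)** *Linear speedup.* Let $M\le\varepsilon^{-3}$. With $K=\lceil d/(\varepsilon^2M^{4/3})\rceil$, Convoy uses the optimal total work and $\widetilde O(M^{1/3}T)$ rounds.

Conversely, suppose $MKR\le Q\,Td/\varepsilon^2$ with $Q\ge1$ and $M\ge CQ\Lambda$. Then $X\ge MR/(QT)$, and Theorem 4.2 gives $R=\widetilde\Omega((M/Q)^{1/3}T)$. So beyond polylogarithmically many clients, linear speedup takes $\widetilde\Theta(M^{1/3}T)$ rounds.

Our last result concerns splitting. Fix two disjoint sets of coordinates $I_1,I_2$. Call a protocol *split* if, in every round, the server gives each client one of the two sets together with values for it, and all of that client's query points take those values on that set.

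Spry's cyclic assignment is split. Take $I_1$ and $I_2$ to be the layers of two disjoint groups of clients. Layers that every client trains, such as a classifier head, belong to neither set.

**Theorem 4.3 (Cost of Splitting).** *Suppose $\varepsilon\le c\,\delta/\Delta$ and $|I_1|,|I_2|\ge\Lambda\varepsilon^{-30}$. Every successful split protocol uses $R\ge cT/\varepsilon$ rounds.*

**Discussion.** The bound depends on $K$ and $M$ only through the logarithm in its hypothesis. Convoy needs as few as $\widetilde O(T)$ rounds at $K=\lceil d/\varepsilon^2\rceil$, so splitting can lose a factor of $1/\varepsilon$, up to logarithms. The loss occurs when progress in one layer is what reveals the next useful direction in another.

## 5 Communication and Computation Costs

The table takes $K=d$ and $M=\lceil\varepsilon^{-3/2}\rceil$, under the hypotheses of Theorems 4.2 and 4.3.

| Method | Rounds, in units of $\Delta/\delta$ |
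|---|---|
| One client running [5] | $O(\varepsilon^{-3})$ |
| Minibatch version of [5] | $O(\varepsilon^{-3})$ |
| Every split protocol | $\Omega(\varepsilon^{-2})$ |
| Convoy | $\widetilde O(\varepsilon^{-3/2})$ |
| Every protocol | $\widetilde\Omega(\varepsilon^{-3/2})$ |

A Convoy client stores a constant number of vectors in $\mathbb R^d$, in addition to the memory of one forward-mode pass. If it shares a random seed with the server, it needs to upload only its accept and reject decisions.

## 6 Conclusion

On homogeneous data, local forward passes can replace communication without convexity or smoothness. In the high-dimensional range of Theorem 4.2, and for $K\ge d\varepsilon^2$, Convoy attains the optimal number of rounds up to logarithms. With enough clients and local passes, no protocol that confines clients to large fixed groups of layers can do so.

## A Related Work

**Nonsmooth nonconvex optimization.** Zhang et al. [3] began the complexity theory of Goldstein's stationarity notion. Cutkosky et al. [4] obtained the optimal $O(\Delta\delta^{-1}\varepsilon^{-3})$ bound with stochastic gradients. Kornowski and Shamir [5] obtained $O(d\Delta\delta^{-1}\varepsilon^{-3})$ with two-point function values.

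A forward gradient at a randomly perturbed point has the same mean as their estimator and also has second moment $O(d)$. This gives the first two baselines of Section 1. They are the best earlier round bounds we know of whose dependence on $d$ is only through $d/K$.

**Intermittent communication.** Woodworth et al. [6] settled the smooth convex first-order case. Patel et al. [7] showed that collaboration helps with bandit feedback on convex losses. Dang and Li [8] study zeroth-order FL for nonsmooth nonconvex losses through smoothing. Liu [19] proves parallel lower bounds for weakly convex functions.

**Sources of our techniques.**

- Replicas tied to a center come from elastic averaging [12], and soft minima of the loss from local entropy methods [13].
- The jump (2) is a proximal sampler step [10]. Its implementation, and the substance of Lemma C.1, are from [9], following [11].
- Exponentially distributed step lengths appear in [14]. Certifying stationarity by averaging over a window comes from [4].
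- Free energy replaces mixing in [15], and [16] charges feedback by its mutual information.
- Our lower bound builds on hidden chains [17] and wall functions [18]. Lemma C.5 is a score argument of van Trees type.

The new ingredients are the energy inequality for replicas driven by momentum (Lemma C.3), and a gated chain that has no early $(\delta,\varepsilon)$-stationary point (Lemma C.4).

## B Limitations and Future Work

We assume that all clients share one data distribution and that every pass uses a fresh sample. Heterogeneous data and reuse of samples are not covered.

For $K<d\varepsilon^2$, our upper and lower bounds differ. The lower bounds need very high dimension, and we have not optimized the exponent 30 or the logarithms.

Theorem 4.3 is a worst-case statement about fixed groups of layers. It does not cover fresh random splits, and it does not contradict the experiments in [1]. We report no experiments.

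## C Proofs

### C.1 Basics

Define the soft minimum
$$\Phi(z)=-\beta^{-1}\log\mathbb E\,e^{-\beta F(z+Z)},\qquad Z\sim\mathcal N(0,hI).$$
Differentiating either $F$ or the Gaussian density gives
$$\nabla\Phi(z)=\mathbb E_{\pi_z}\nabla F(x)=\frac{z-\mathbb E_{\pi_z}x}{\beta h}.\tag{3}$$
Thus $\Phi$ is 1-Lipschitz. Also $\inf F\le\Phi\le F+\sqrt{hd}$, so $\Phi(0)-\inf\Phi\le2\Delta$.

By Jensen's inequality and Gaussian concentration, the density of $\pi_z$ relative to $\mathcal N(z,hI)$ has second moment at most $e^{2\beta^2h}\le2$. Since $1/h\ge d\Lambda/\mu$, Cauchy–Schwarz and the chi-squared tail bound give
$$\pi_z(\|x-z\|>1)\le e^{-\Lambda}.\tag{4}$$

**Lemma C.1 (Sampling).** *Each trial of §3.2 accepts with probability at least $e^{-2}$. The law of the accepted point is within $15e^{-1/(5\beta^2h)}$ of $\pi_z$ in total variation.*

*Proof.* Integrating along the arc from $z+Z$ to $z+Z'$ gives
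$$U(Z):=\mathbb E[Y\mid Z]=\beta\big(\mathbb EF(z+Z')-F(z+Z)\big).$$
So $\pi_z$ is the proposal tilted by $e^U$.

Let $\tilde U=\mathbb E[[Y]_1\mid Z]$. The Poisson generating function shows that the acceptance probability given $Z$ is $e^{\tilde U-1}\ge e^{-2}$. The accepted point therefore follows the proposal tilted by $e^{\tilde U}$.

Given $\phi$, the query point and the tangent are independent Gaussians. Hence $Y$ is a mixture of centered Gaussians of variance at most $a^2=\pi^2\beta^2h/4\le1$. By Jensen's inequality, the total variation distance is at most
$$\frac{\mathbb E|e^U-e^{\tilde U}|}{\mathbb Ee^{\tilde U}}\le e^2\,\mathbb E\big(e^{(|Y|-1)_+}-1\big)\le e^2\,\mathbb Ee^{(|Y|-1)/a^2}\le2e^2e^{-1/(2a^2)}.\qquad\square$$

Until the end of §C.3 we analyze Convoy with exact samples from $\pi_z$ and no cap on the number of passes.

### C.2 Force and Energy

Fix a phase and index its rounds by $n$. Let $\mathcal G_n$ be the full history before $\tau_n$ is drawn. Let $\sigma_m\le\tau_n$ be the time that replica $m$ spends live in round $n$. Define
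$$G_n=\mathbb E\Big[\frac1M\sum_m\int_0^{\sigma_m}\nabla\Phi(z_m(t))\,dt\;\Big|\;\mathcal G_n\Big].$$

**Lemma C.2 (Force).** $\mathbb E[\hat V_n\mid\mathcal G_n]=-\lambda G_n$.

*Proof.* By (2), (3) and the identity $(1-\theta)h=\theta s^2$, a jump changes the offset by $-\theta(\lambda\nabla\Phi(z)+u)$ in expectation. Jumps have rate $1/\theta$. So for a replica that enters the round live, conditionally on $\mathcal G_n$,
$$\mathbb E\,u(\sigma)-u(0)=-\mathbb E\int_0^\sigma\big(\lambda\nabla\Phi(z)+u\big)\,dt .$$
The duration $\tau_n$ is an independent $\mathrm{Exp}(1)$ variable, so
$$\mathbb E\int_0^\sigma u\,dt=\mathbb E\big[u(\tau_n)\mathbf 1\{\text{live at }\tau_n\}\big].$$
Substitute this and sum over the replicas. $\square$

Let $\nu=100s^2d/M$ be the mean squared norm of each noise vector added by the server. Define
$$S_p=\sum_{n\le J+1}\mathbb E\|p_n\|^2,\qquad S_A=\sum_{n\le J}\mathbb E\|A_n\|^2,\qquad S_V=\sum_{n\le J}\mathbb E\|V_n\|^2,$$
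and let $S_D=\mathbb E\frac1M\sum\|u_m\|^2$, where the sum is over the replicas retired by the end of the phase.

Cauchy–Schwarz gives $\sum_n\mathbb E\|D_n\|^2\le S_D$. If $\ell_n$ is the live fraction after round $n$, then $A^0_{n+1}=A_n-\ell_n\hat A_n$. Hence $\mathbb E\|A^0_{n+1}\|^2\le\mathbb E\|A_n\|^2+\nu$. Also $\mathbb E\|A^0_1\|^2\le\nu$. It follows that
$$S_V\le15S_A+3S_D+3J\nu.\tag{5}$$

**Lemma C.3 (Energy).** *If a phase starts at $w$ and passes $w'$ to the next phase, then*
$$\tfrac15\big(S_p/N+S_A+S_D\big)\le\lambda\big(\Phi(w)-\mathbb E\Phi(w')\big)+J\nu+C\min\{\lambda,\mu\}.$$

*Proof.* We keep a public record $\mathcal F$. It initially holds $w$ and all durations and Poisson times of the phase. We append each retirement test and each pair $(\hat A_n,\hat V_n)$ when it occurs.

The record determines the momentum, the set of live replicas, and every difference $z_m-u_m$. With $\mathbf u=(u_1,\dots,u_M)$, define the free energy
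$$\mathcal E=\mathbb E\,\frac1M\sum_m\Phi(z_m)+\frac1{\beta M}\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\mathbf u\mid\mathcal F)\,\big\|\,\mathcal N(0,s^2I)\big).$$
Given the durations and Poisson times, a phase is a fixed finite sequence of operations. We bound the effect of each kind on $\lambda\mathcal E$ and then average.

*Jumps.* The jump (2) is a Gibbs sampler step for the density proportional to
$$\exp\big(-\beta F(x)-\|x-z\|^2/(2h)-\|z-y\|^2/(2s^2)\big).$$
It therefore preserves the measure $e^{-\beta\Phi(y+u)}\mathcal N(du;0,s^2I)$. The quantity $\beta M\mathcal E$ is the expected relative entropy with respect to the product of these unnormalized measures. By data processing, a jump does not increase it.

*Translation.* Moving the live replicas with the center leaves $\mathbf u$ unchanged. By Lemma C.2, translation during round $n$ changes $\lambda\mathcal E$ by $-\mathbb E\langle p_n,\hat V_n\rangle$. Squaring the momentum update in (1) gives
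$$-\langle p_n,\hat V_n\rangle\le50\big(\|p_n\|^2-\|p_{n+1}\|^2\big)-\frac{100}N\|p_{n+1}\|^2+\frac{\|\hat V_n\|^2}{200}.$$
Since $p_1=0$, the total change is at most $-100S_p/N+(S_V+J\nu)/200$.

*Extending the record.* Appending a variable raises the expected KL term by its conditional mutual information with $\mathbf u$. For $(\hat A_n,\hat V_n)$, the Gaussian channel bound on this information is
$$\frac{M}{200s^2}\,\mathbb E\big(\|A_n\|^2+\|V_n\|^2\big).$$
These entries add at most $(S_A+S_V)/200$ to $\lambda\mathcal E$.

The tests of one replica are determined by the index of the first test it fails. By the chain rule and Jensen's inequality, their total conditional entropy is at most $\log(1+J+J/\theta)\le C\Lambda$. All tests together add at most $C\Lambda s^2$.

*Recentering.* Subtracting the public vector $\hat A_n$ from the live offsets preserves conditional entropy. It changes $\frac1M\sum_m\|u_m\|^2$ by
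$$-2\langle A_n,\hat A_n\rangle+\ell_n\|\hat A_n\|^2\le\|\hat A_n-A_n\|^2-\|A_n\|^2 .$$
The total change in $\lambda\mathcal E$ is at most $(J\nu-S_A)/2$.

*Endpoints.* At the start of the phase,
$$\lambda\mathcal E\le\lambda\Phi(w)+\lambda s_0\sqrt d+s^2d\log(s/s_0)\le\lambda\Phi(w)+C\min\{\lambda,\mu\}.$$
At the end, apply the Donsker–Varadhan inequality to $\sum_m\psi(u_m)$, where $\psi(u)=\|u\|^2\mathbf 1\{\|u\|>1\}/(4s^2)$. Under $\mathcal N(0,s^2I)$ we have $\mathbb Ee^{\psi}\le1+2^de^{-1/(8s^2)}\le2$. Every retired offset has norm greater than 1, so
$$\lambda\mathcal E\ge\lambda\,\mathbb E\Phi(w')+S_D/4-s^2.$$

Adding these bounds and using (5) gives
$$\frac{100}NS_p+0.34\,S_A+0.22\,S_D\le\lambda\big(\Phi(w)-\mathbb E\Phi(w')\big)+J\nu+C\min\{\lambda,\mu\}+C\Lambda s^2 .$$
Finally, $\Lambda s^2=\mu/d\le\min\{\lambda,\mu\}$, because $\lambda\ge d^{-1/2}$. $\square$

### C.3 Convergence Rate of Convoy

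*Proof of Theorem 4.1.* The constants $C$ in §C.2 and below depend on $c_0$ at most logarithmically, so $C\Lambda\sqrt\mu$ can be made as small as needed. The constant $C_0$ is of order $\log(1/c_0)$.

**Averaging over phases.** Average Lemma C.3 over the $P$ phases. The values of $\Phi$ telescope. By the choice of parameters, each of $\lambda\Delta/P$, $J\nu$ and $\min\{\lambda,\mu\}$ is $O(J\mu/N^3)$. With (5), a random phase satisfies
$$S_p/N+S_A+S_D+S_V\le CJ\mu/N^3\le2C\mu.\tag{6}$$

Let $\mathcal W=\{n_0,\dots,n_0+N-1\}$. Since $J\ge2N$, each index $n=n_0+j$ takes any given value with probability at most $2/J$. So throughout the window,
$$\mathbb E\|p_n\|^2+\mathbb E\|p_{n+1}\|^2\le\frac{C\mu}{N^2},\qquad\mathbb E\|\hat A_n\|^2+\mathbb E\|\hat V_n\|^2\le\frac{C\mu}{N^3}.$$

By (3), $G_n=\int\nabla F\,d\Gamma_n$ for a nonnegative, $\mathcal G_n$-measurable measure $\Gamma_n$. Its mass $|\Gamma_n|$ is the conditionally expected live fraction at the end of round $n$. We need three estimates.

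*The center stays close.* The moment bounds give
$$\mathbb E\sum_{\mathcal W}\big((\tau_n+\Lambda)\|p_n\|+\|\hat A_n\|\big)\le C\Lambda\sqrt\mu.$$

*The total force is small.* By (1), $\hat V_n/100=p_{n+1}-p_n+p_{n+1}/N$. Hence $\mathbb E\|\sum_{\mathcal W}\hat V_n\|\le C\sqrt\mu/N$. By Lemma C.2, the vectors $\hat V_n+\lambda G_n$ are martingale differences. Their sum over $\mathcal W$ has second moment at most $C\mu/N^2$. Therefore
$$\mathbb E\Big\|\sum_{\mathcal W}G_n\Big\|\le\frac{C\sqrt\mu}{N\lambda}=C\sqrt\mu\,\varepsilon N.$$

*Few replicas retire.* By (6), $\mathbb E\sum_{\mathcal W}(1-|\Gamma_n|)\le NS_D\le C\mu N$.

**Stationarity.** By Markov's inequality, with probability at least $0.9$ these three quantities are at most $1$, $\varepsilon N/8$ and $N/4$, respectively.

Live offsets have norm at most 1, and times $t>\Lambda$ contribute mass at most $e^{-\Lambda}$ to $\Gamma_n$. With (4), the measure $\sum_{\mathcal W}\Gamma_n$ then has mass at most $2Ne^{-\Lambda}\le\varepsilon N/8$ at distance more than 3 from the output.

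Restrict this measure to the ball of radius 3. The restriction has mass at least $N/2$, and its integral of $\nabla F$ has norm at most $\varepsilon N/4$. The output is therefore $(4,\varepsilon)$-stationary.

**Cost.** There are $PJ\le C\Lambda^2NT$ rounds, and $1/\theta\le C\Lambda^4d/(\varepsilon^2N^4)$. By Lemma C.1, replacing exact samples by rejection samples changes the law of the run by at most $0.1$ in total variation.

Exponential, Poisson and binomial tail bounds show that, with probability at least $0.9$, no client in any round uses more than
$$K'=C\Lambda/\theta\le C\Lambda^5KX/N^4$$
passes. We abort if one does. The success probability is at least $2/3$.

If $X\ge1$, take $N=\lfloor\min\{X^{1/4},M^{1/3}\}\rfloor$ and spread each round over $\lceil K'/K\rceil$ actual rounds. The total is at most $C\Lambda^7TX/N^3\le C\Lambda^7T(X^{1/4}+X/M)$.

If $X<1$, take $N=1$ and let one client also play the server. This takes at most $1+C\Lambda^7TX$ rounds. $\square$

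### C.4 The Hard Instance

The notation from here on is independent of §3. Rescale so that $\delta=1$. Let $N$ be a multiple of 80 with $1600\le N\le c/\varepsilon$. Set
$$\eta=40\varepsilon,\quad B=\Big\lfloor\frac{\Delta}{43\eta}\Big\rfloor,\quad a=\frac\eta{\sqrt N},\quad\alpha=\eta\sqrt N,$$
$$\gamma=N^{-3/2},\quad\kappa=\frac\gamma{10},\quad\ell=\frac{20}{\sqrt N},\quad t=\varepsilon^{10},\quad\rho=\varepsilon^{-2}.$$

There are $n=NB\le\varepsilon^{-3}$ *links*, grouped into $B$ consecutive *blocks* of $N$. The links carry orthonormal vectors $e_1,\dots,e_n$. Write $x_\perp$ for the component of $x$ orthogonal to all of them.

For $\|x\|\le2\rho$ and noise values $|\omega_l|\le t/2$, put $u_l=\langle e_l,x\rangle+\omega_l$. Let $r(x)=\min\{(x-1)_+,1\}$. Define
$$c_b=\frac1N\sum_{l\in b}r\big(|u_l|/\ell\big),\qquad W=\Big(1+\|x\|^2-\sum_l\big(u_l-[u_l]_t\big)^2\Big)^{1/2}.$$
Here $c_b$ measures how complete block $b$ is, and we set $c_0=1$. The function $W$ is nearly $\sqrt{1+\|x_\perp\|^2}$.

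Each link $l$ in block $b$ has a *gate*
$$g_l=\max\{o_l,\;r(20c_b)\},\qquad o_l=\begin{cases}r(20c_{b-1})&\text{if $l$ is first in its block,}\\ r\big(|u_{l-1}|/(\kappa W)\big)&\text{otherwise.}\end{cases}$$
Put $z_l=u_l-(1-g_l)[u_l]_t$. An open gate, $g_l=1$, gives $z_l=u_l$. A closed gate, $g_l=0$, hides $u_l$ as long as $|u_l|<t$. A gate moves $z_l$ by at most $t$, so the gates themselves contribute almost nothing to the gradient.

Let $m_b=\min_{0\le b'\le b}r(3c_{b'})$ and $k_b=m_{b-1}-m_b$. Define
$$\Psi(x)=\eta W-a\sum_l[z_l]_{2\ell}-\sum_bk_bS_b,\qquad S_b=\alpha\sum_{l\in b}[z_l]_\gamma .$$

With $\Pi$ the projection onto the ball of radius $2\rho$, the loss of a sample is
$$f(w)=\Psi(\Pi w)+\tfrac12(\|w\|-\rho)_++\langle\zeta,\Pi w\rangle+\omega_0 .$$
A sample consists of the following independent variables:

- $\omega_0\sim\mathcal N(0,\rho^2)$;
- $\omega_l\sim\mathcal N(0,\sigma^2)$ with $\sigma=t/(C\sqrt\Lambda)$, replaced by $0$ if $|\omega_l|>t/2$;
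- $\zeta\sim\mathcal N(0,I/(64d))$, replaced by $0$ if $\|\zeta\|>1/4$.

The `jvp` is computed by the chain rule, with fixed conventions at kinks.

**Lemma C.4 (No Early Stationary Points).** *Every $f$ is 1-Lipschitz, and $F(0)-\inf F\le\Delta$. If $|\langle e_l,\Pi w\rangle|\le t$ for all $l$ in the last block, then $w$ is not $(1,\varepsilon)$-stationary.*

*Proof.* The number $u_l-[u_l]_t$ is within $2t$ of $\langle e_l,x\rangle$ and is no larger in absolute value. Hence
$$0\le W^2-1-\|x_\perp\|^2\le\varepsilon^2,\qquad\nabla W=x_\perp/W+O(\varepsilon^2).$$
Each gate is $O(1/\kappa)$-Lipschitz, and $\Psi$ is $2\alpha t$-Lipschitz in each gate. All gates together thus contribute $O(n\alpha t/\kappa)=O(\varepsilon^2)$ to the gradient. So almost everywhere,
$$\nabla\Psi=\eta\,x_\perp/W-\sum_l\varphi_le_l+O(\varepsilon^2),\tag{7}$$
where $\varphi_l$ is the derivative of $a\sum[z_l]_{2\ell}+\sum k_bS_b$ in $u_l$ with the gates held fixed.

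We have $|S_b|\le\eta$ and $\sum_bk_bS_b=\int_0^1S_{b(\vartheta)}\,d\vartheta$. Here $b(\vartheta)$ is the first block with $r(3c_b)<\vartheta$, and the integrand is $0$ if there is none. This sum is therefore $2\eta$-Lipschitz in each $r(3c_b)$.

Consequently, variation of the $k_b$ contributes at most $0.3a$ to $|\varphi_l|$, and only when $\ell<|u_l|<2\ell$. For $l$ in block $b$, we obtain:

- $0\le\varphi_l\le2a+\alpha k_b$ always;
- $\varphi_l\ge0.7a$ if $g_l=1$ and $|u_l|<2\ell$;
- $\varphi_l\ge\alpha k_b$ if $g_l=1$ and $|u_l|<\gamma$.

Since $\sum_bk_b\le1$, we get $\|\nabla\Psi\|\le\eta(2+2\sqrt B+N)\le1/4$. The last step uses $\varepsilon\Delta\le c$ and $\varepsilon N\le c$. Thus $f$ is 1-Lipschitz. The initial gap is at most $2\ell an+3\eta\le43\eta B\le\Delta$.

For the last claim, we find a vector $q$ with $\|q\|\le1$ along which $\Psi(\Pi x)+\frac12(\|x\|-\rho)_+$ has derivative at least $2\varepsilon$. This will hold for every $\omega$ and almost every $x$ with $\|x-w\|<1$. Averaging over samples then gives $\langle\nabla F,q\rangle\ge2\varepsilon$ wherever $F$ is differentiable in that ball, which proves the claim.

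*Case 1: $\|w\|\ge\rho+1$.* Take $q=w/\|w\|$. The derivative is at least $0.45-0.25$.

*Case 2: $\|w\|<\rho+1$ and $\|w_\perp\|\ge3$.* Take $q=w_\perp/\|w_\perp\|$. By (7), $\Psi$ contributes at least $0.4\eta-O(\varepsilon^2)$. The radial term contributes a nonnegative amount.

*Case 3: $\|w\|<\rho+1$ and $\|w_\perp\|<3$.* Here $W\le5$ on the ball. Let $\bar c_b$ be the value of $c_b$ at $w$ with $\omega=0$. The function $c_b$ is $\frac1{20}$-Lipschitz in $u$, so $|c_b-\bar c_b|\le0.1$ on the ball. We claim that one block $b$ satisfies
$$\sum_{l\in b:\ |u_l|<2\ell}\varphi_l\ge0.07\,aN\quad\text{throughout the ball.}\tag{8}$$

Suppose first that some $\bar c_b$ lies in $[0.2,0.8]$. Then all gates of that block are open, and at least $0.1N$ of its links have $|u_l|<2\ell$. This gives (8).

Otherwise, let $b$ be the first block with $\bar c_b<0.2$. One exists because $\bar c_B=0$. On the ball, $k_b=1$ and the first gate of block $b$ is open. There are two possibilities at each point.

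- Some link of the block has $|u_l|<\gamma$. The first such link has an open gate, because $\gamma\ge2\kappa W$. It contributes at least $\alpha=aN$.
- No link does. Then all gates of the block are open, and at least $0.7N$ links have $|u_l|<2\ell$.

This proves (8).

Now take $q=-N^{-1/2}\sum e_l$, summed over the links $l\in b$ with $|\langle e_l,w\rangle|\le3$. Since $2\ell\le1$, these include every link counted in (8). As all $\varphi_l\ge0$, equation (7) gives $\langle\nabla\Psi,q\rangle\ge2.8\varepsilon-O(\varepsilon^2)$. The radial term changes this by $O(\sqrt N/\rho)=O(\varepsilon^{3/2})$. $\square$

### C.5 What One Client Can Learn

**Lemma C.5 (Correlation).** *Let $e$ be uniform on the unit sphere of $\mathbb R^{k+1}$, with $k\ge1$. An observer sees $Y_j=\langle b_j,e\rangle+Z_j$ for $j\le L$. The $Z_j$ are independent standard Gaussians, and the vectors $b_j$ are chosen adaptively with $\|b_j\|\le H$. For any output $x$ with $\|x\|\le1$ and any even $q\ge2$,*
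$$\big(\mathbb E\langle e,x\rangle^q\big)^{1/q}\le\sqrt{q/k}+H\sqrt{qL}/k .$$

*Proof.* Condition on the observer's own randomness. The gradient in $e$ of the log-likelihood is $S=\sum_jZ_jb_j$.

Realize the $Z_j$ as Brownian increments. Itô's formula and Hölder's inequality show that $(\mathbb E\|S\|^q)^{2/q}$ grows at rate at most $qH^2$. Hence $(\mathbb E\|S\|^q)^{1/q}\le H\sqrt{qL}$.

For fixed $x$ and smooth $\psi$, the divergence theorem on the sphere gives
$$k\int\langle e,x\rangle\,\psi=\int\big\langle x-\langle e,x\rangle e,\;\nabla\psi\big\rangle .$$
Take $\psi$ to be $\langle e,x\rangle^{q-1}$ times the likelihood, and integrate over the observations. With $m=(\mathbb E\langle e,x\rangle^q)^{1/q}$, Hölder's inequality gives
$$km^q\le qm^{q-2}+m^{q-1}H\sqrt{qL}.$$
Divide by $m^{q-2}$ and solve the quadratic inequality. $\square$

**Lemma C.6 (One Link per Round).** *Under the hypotheses of Theorem 4.2, suppose $K\le c\,d/(\varepsilon^2N^4\Lambda)$. Then no protocol with at most $(B-1)N/40$ rounds succeeds.*

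*Proof.* Draw $e_1,\dots,e_n$ as a uniformly random orthonormal frame. Give each round a *frontier* link $i$. The frontier runs through the first $N/40$ links of block 1, then the first $N/40$ links of block 2, and so on.

Let $f^{(i)}$ be $f$ with $u_l$ replaced by $0$ for all $l>i$. Suppose that a query satisfies
$$|u_l|<t\ \text{ for all }l>i,\qquad|u_i|<\kappa W.\tag{9}$$
Then the frontier block has $c_b\le1/40$, and all later blocks have $c_b=0$. Every gate after $i$ is closed, and stays closed nearby. So $f$ and $f^{(i)}$ give the same answer to this query.

*An ideal experiment.* Answer the queries of each round with $f^{(i)}$, using untruncated Gaussian noise. Return zeros if $W^2<1$ or $|u_i|\ge\kappa W$.

In this experiment, everything up to the end of the round depends on the frame only through $e_1,\dots,e_i$. We show that, with probability at least $0.9$, no noise variable reaches its truncation level and (9) holds at every query. On that event the real and ideal runs agree, by induction over the passes.

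Gaussian tail bounds handle the noise. For $l>i$, the vector $e_l$ is conditionally uniform on a sphere of dimension at least $d-n$. Except with probability $e^{-C\Lambda}$, each query point $x=\Pi w$ therefore satisfies
$$|\langle e_l,x\rangle|\le C\rho\sqrt{\Lambda/d}<t/2 .$$

*The frontier.* Fix a client, and condition on the earlier rounds and on $e_1,\dots,e_{i-1}$. At each pass, give the client the numbers $u_1,\dots,u_i$ and $\langle\zeta,x\rangle+\omega_0$. These determine the loss value and whether zeros are returned.

Among these numbers only $u_i$ depends on $e_i$. It is an observation as in Lemma C.5, with $\|b_j\|\le2\rho/\sigma\le\alpha\sqrt d$.

Let $v'$ be the image of the tangent under the derivative of $\Pi$. Up to terms that the client now knows, the `jvp` equals
$$\frac{\partial\Psi}{\partial u_i}\,\langle e_i,v'\rangle+\langle\zeta,v'\rangle .$$
The partial derivative, taken with $\|x\|$ fixed, is known to the client. When zeros are not returned, its absolute value is at most $2a+\alpha+\eta\kappa+O(\varepsilon^2)\le3\alpha$.

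Given $\langle\zeta,x\rangle+\omega_0$, the last term is Gaussian with known mean and variance at least $\|v'\|^2/(128d)$. So the `jvp` is also an observation as in Lemma C.5, with $\|b_j\|\le C\alpha\sqrt d$.

Let $x'$ be the component of a query point orthogonal to $e_1,\dots,e_{i-1}$. Apply Lemma C.5 with $L=2K$ and $q$ of order $\Lambda$, followed by Markov's inequality. Except with probability $e^{-C\Lambda}$,
$$|\langle e_i,x\rangle|\le C\sqrt{\Lambda/d}\,\big(1+\alpha\sqrt K\big)\|x'\|\le\frac\kappa4\|x'\|,$$
where the second inequality uses the bound on $K$. Since $W^2\ge1+\|x'\|^2-\langle e_i,x\rangle^2$, we get $|u_i|<\kappa W$. A union bound over all queries and links now gives (9).

*The output.* In the ideal experiment, the output depends on the frame only through the first $B-1$ blocks. With probability at least $0.9$, it satisfies the hypothesis of Lemma C.4. The real protocol therefore fails with probability at least $0.8$ on average over frames, and so also on some fixed frame. $\square$

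### C.6 Lower Bounds on the Number of Rounds

*Proof of Theorem 4.2.* Note that $B=\Theta(T)$. Let $K_0=\Theta(d/(\varepsilon^2\Lambda))$ be the largest budget that Lemma C.6 allows with $N=1600$. The simulations below change $\Lambda$ by at most a constant factor.

One client can simulate any protocol in $\lceil MKR/K_0\rceil$ rounds of $K_0$ passes. Hence $MKR\ge cTK_0$, which gives $R\ge cTX/(M\Lambda)$.

If $K\ge K_0$, cut each round into $\lceil K/K_0\rceil$ rounds of at most $K_0$ passes. This gives $R\ge cTX/\Lambda$.

If $K<K_0$, take the largest $N$ that Lemma C.6 allows. This gives $R\ge cT\min\{(X/\Lambda)^{1/4},1/\varepsilon\}$.

Combining the three bounds proves the theorem. $\square$

*Proof of Theorem 4.3.* Take $N=\Theta(1/\varepsilon)$. Draw the odd-numbered vectors as a random orthonormal frame supported on $I_1$. Independently, draw the even-numbered vectors on $I_2$.

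Give each round two frontier links, $i$ and $i+1$. As before, the frontier runs through the first $N/40$ links of each block. For each client, let $i'\in\{i,i+1\}$ be the link supported on that client's frozen set. In the ideal experiment, answer that client with $f^{(i')}$.

The server chose the frozen values using information that depends only on $e_1,\dots,e_{i-1}$. So, except with probability $e^{-C\Lambda}$, all of that client's queries satisfy $|\langle e_{i'},\Pi w\rangle|<t/2$, however many passes it makes. This gives $|u_{i'}|<t<\kappa W$.

Links after $i'$ are conditionally uniform on spheres of dimension at least $\min\{|I_1|,|I_2|\}-n$, and are handled as in Lemma C.6. Thus (9) holds with $i'$ in place of $i$, and the real and ideal runs agree with probability at least $0.9$.

Lemma C.4 then shows that no split protocol succeeds within $(B-1)N/80=\Theta(T/\varepsilon)$ rounds. $\square$
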